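# Short proofs of two theorems on the graph bisection cut polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the two principal theorems of Armbruster, Fügenschuh, Helmberg and Martin on the bisection cut polytope. The first concerns a tree on $n$ nodes of unit weight and a cluster capacity $F$ with $n/2+1\le F<n$. Its truncated knapsack tree inequality defines a facet if and only if the root is minimal and every branch-less path on $F$ nodes has a leaf of the tree as an end. We reduce this to one exchange argument for subtrees. The second theorem describes the cluster weight polytope of a star whose total weight does not exceed the capacity. We prove it by splitting a point of the unit cube at a weighted median.

**Keywords:** polyhedral combinatorics, graph bisection, knapsack tree inequality, cluster weight polytope

**MSC:** 90C57

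## 1 Introduction

Consider a graph $G=(V,E)$ with non-negative integer node weights $f_v$ and an integer capacity $F$. A *bisection* splits $V$ into clusters $S$ and $V\setminus S$, each of weight at most $F$. The edges between the clusters form the *bisection cut* $\delta(S)$, and the *bisection cut polytope* is
$$P_{\mathrm B}=\operatorname{conv}\{\chi^{\delta(S)}: S\subseteq V,\ f(S)\le F,\ f(V\setminus S)\le F\}.$$

Ferreira, Martin, de Souza, Weismantel and Wolsey [5] introduced the knapsack tree inequalities, which are valid for $P_{\mathrm B}$. Armbruster, Fügenschuh, Helmberg and Martin [2] studied their strength and obtained two principal results. We prove both, without using any lemma of [2].

The first result determines when the truncated knapsack tree inequality defines a facet, for a tree with unit weights and $|V|/2+1\le F<|V|$. A special case [2, Theorem 11] is proved there by computing the coefficients of a facet branch by branch (Lemmas 13–21). For the general case [2, Theorem 22], the reader is referred to the thesis [6].

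We treat the general case directly. A triangular change of variables turns it into a question about node weights under which all subtrees on $F$ nodes weigh the same. Passing to subtrees on $F+1$ nodes answers that question in one step, and shows where the path condition comes from. The description of the tight cuts and the idea of swapping two nodes are already in [2]. That connected sets of equal size are linked by single exchanges is known from enumeration algorithms [4, 12]; we include the short argument for trees.

The second result [2, Theorem 47] is a linear description of the cluster weight polytope of a star whose total weight is at most the capacity. Its proof in [2] classifies all possible facets. It can also be derived from the concave envelopes of supermodular functions [9, 10], or from the convex hull of a rectified affine function over a box [11, Theorem 1]. The latter has been proved by submodularity and, alternatively, from the formulations of [1].

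Our proof needs no facet classification, submodularity or duality. One termwise inequality gives validity, and its equality case, with an explicit combination of two points, gives completeness. Viewing the polytope as the convex hull of two polytopes is in the spirit of Balas [3]. The sorting rule we use occurs in both [2] and [11].

All numbered references and comparisons to [2] concern the 2006 preprint. We have not consulted its journal version or [6], and we claim novelty for the proofs only.

Section 2 recalls the inequalities and settles the choice of the root. Section 3 contains the facet theorem, and Section 4 treats stars.

We write $x(S)=\sum_{v\in S}x_v$, and abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ by $S+v$ and $S-v$. A *$k$-subtree* of a tree is a connected set of $k$ nodes. Its *leaves* are those of its nodes that have exactly one neighbor in it. For a root $r$ and an edge $e$ of a tree, $V_e^r$ is the set of nodes that $e$ separates from $r$.

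## 2 Knapsack tree inequalities and minimal roots

**Definition 1** ([2, 5]). Let $\sum_v a_vx_v\le a_0$, with $a\ge0$, hold for all $x\in\{0,1\}^V$ with $\sum_v f_vx_v\le F$. Let $(T,E_T)$ be a tree in $G$ with root $r$. Put $\alpha_0=a(T)-a_0$ and $\alpha_e^r=\min\{a(V_e^r),\alpha_0\}$. The *truncated knapsack tree inequality* is
$$\sum_{e\in E_T}\alpha_e^r\,y_e\ge\alpha_0 .$$
A root is *minimal* if it minimizes $\sum_{e\in E_T}\alpha_e^r$.

The number
$$m_e=\min\{a(V_e^r),\,a(T\setminus V_e^r),\,\alpha_0\}$$
does not depend on $r$. Part (a) of the next lemma is the classical existence of a centroid [7, 8].

**Lemma 2.**

(a) *There is a node $c$, called a centroid, with $a(V_e^c)\le a(T)/2$ for all $e\in E_T$.*

(b) *Every root $r$ satisfies $\alpha^r\ge m$, and $\alpha^r=m$ if and only if $r$ is minimal.*

**Proof.** (a) Let $c$ minimize $\sum_v a_v\operatorname{dist}(c,v)$. Moving $c$ across an incident edge $e$ changes this sum by $a(T)-2a(V_e^c)$, which is therefore non-negative. For any other edge $e'$, the set $V_{e'}^c$ is contained in $V_e^c$ for some $e$ incident to $c$.

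(b) The inequality $\alpha^r\ge m$ holds by definition, and a centroid attains equality in all coordinates at once. □

Thus all minimal roots give the same inequality, and on $y\ge0$ it implies the inequality of every other root. This is the comparison made in [2, Theorem 7].

## 3 Facet-defining knapsack tree inequalities

Throughout this section $G=(V,E)$ is a tree on $n$ nodes, $f_v=1$ for all $v$, and
$$\tfrac n2+1\le F<n .$$
Put $q=n-F$. Then $q\ge1$ and $F\ge q+2$, and $S$ is a cluster of a bisection exactly when $q\le|S|\le F$. With $T=V$, $a=f$ and $a_0=F$, Definition 1 gives
$$\sum_{e\in E}\kappa_e^r\,y_e\ge q,\qquad \kappa_e^r=\min\{|V_e^r|,q\}.\tag{1}$$
We have $\min\{s,q\}\le n-s$ if and only if $s\le F$. So Lemma 2 says that
$$r\text{ is minimal}\iff |V_e^r|\le F\ \text{ for all }e\in E.\tag{2}$$

A path is *branch-less* if all its inner nodes have degree 2 in $G$. We call it *blocking* if it is branch-less, has exactly $F$ nodes, and neither of its ends is a leaf of $G$.

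**Theorem 3.** *Let $G$ be a tree on $n$ nodes of unit weight, and let $n/2+1\le F<n$. Inequality (1) defines a facet of $P_{\mathrm B}$ if and only if $r$ is a minimal root and $G$ has no blocking path.*

Corollary 7 and Remark 8 recover the two formulations of [2]. We first prove the known fact that $P_{\mathrm B}$ is full-dimensional and list the bisection cuts that are *tight*, that is, satisfy (1) with equality. The exchange argument is Lemma 6.

**Lemma 4.** *$P_{\mathrm B}$ has dimension $|E|$.*

**Proof.** For an edge $uv$, choose $S\subseteq V\setminus\{u,v\}$ with $|S|=q$. Since $q+2\le F$, all four cuts in
$$\chi^{\delta(S+u)}+\chi^{\delta(S+v)}-\chi^{\delta(S)}-\chi^{\delta(S+u+v)}=2\chi^{\{uv\}}$$
are bisection cuts. So differences of points of $P_{\mathrm B}$ span $\mathbb R^E$. □

**Lemma 5.** *For every root $r$, inequality (1) is valid for $P_{\mathrm B}$. The tight cuts are exactly*

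(i) *the cuts $\{e\}$ with $q<|V_e^r|\le F$, and*

(ii) *the cuts $\delta(U)$, where $U$ is an $F$-subtree containing $r$.*

*In case (ii), the sets $V_e^r$, $e\in\delta(U)$, partition $V\setminus U$.*

**Proof.** Let $\delta(S)$ be a bisection cut with $r\notin S$. Suppose it contains an edge $e$ with $|V_e^r|>q$. This edge alone contributes $q$ to (1), and all coefficients are positive. So (1) holds, with equality exactly when $\delta(S)=\{e\}$. This gives (i).

Otherwise, since the sets $V_e^r$, $e\in\delta(S)$, cover $S$,
$$\sum_{e\in\delta(S)}\kappa_e^r=\sum_{e\in\delta(S)}|V_e^r|\ge|S|\ge q .$$
Equality holds exactly when $|S|=q$ and these sets partition $S$. They partition $S$ if and only if $V\setminus S$ is connected. Finally, every $U$ as in (ii) falls under this second case, because $|V\setminus U|=q$. □

**Lemma 6.** *Suppose $G$ has no blocking path, and $w\in\mathbb R^V$ gives all $F$-subtrees the same weight $C$. Then $w$ is constant on the set of all nodes that are a leaf of some $(F+1)$-subtree.*

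**Proof.** If $x$ is a leaf of an $(F+1)$-subtree $X$, then $w_x=w(X)-C$. So it suffices to show that all $(F+1)$-subtrees have the same weight. The same formula shows that *two of them with a common leaf have the same weight.*

First consider $(F+1)$-subtrees $U+x$ and $U+y$, where $U$ is an $F$-subtree. Each of $x,y$ has exactly one neighbor in $U$. If some leaf of $U$ is adjacent to neither, it is a common leaf of $U+x$ and $U+y$, and we are done. Otherwise $U$ has just two leaves, say $u$ adjacent to $x$ and $v$ adjacent to $y$. Then $U$ is a path, and its ends are not leaves of $G$. As it is not blocking, one of its inner nodes has a neighbor $z\notin U$. Now $U+x$ and $U+z$ share the leaf $v$, while $U+z$ and $U+y$ share the leaf $u$. So again $w(U+x)=w(U+y)$.

Now let $X\ne Y$ be arbitrary $(F+1)$-subtrees. They have a common node $s$, since $F>n/2$. A node $x\in X\setminus Y$ farthest from $s$ is a leaf of $X$. A node $y\in Y\setminus X$ nearest to $s$ has a neighbor in $X\cap Y$. Hence $X-x+y$ is an $(F+1)$-subtree, and by the previous paragraph it has the same weight as $X$. It has one more node in common with $Y$, so induction gives $w(X)=w(Y)$. □

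**Proof of Theorem 3.** By Lemma 4 and $q\neq0$, inequality (1) defines a facet if and only if the incidence vectors of the tight cuts span $\mathbb R^E$ linearly. If $r$ is not minimal, then by (2) some edge has $|V_e^r|>F$. By Lemma 5 this edge lies in no tight cut, so (1) does not define a facet.

Let $r$ be minimal. All minimal roots give the same inequality, so we may take $r$ to be a centroid. Then $|V_e^r|\le n/2<F$ for all $e$, and consequently every $F$-subtree contains $r$.

Identify each edge $e$ with its end $v$ farther from $r$, write $V_v$ for $V_e^r$, and put
$$L=\{v\ne r:|V_v|\le q\}.$$
The tight cuts of type (i) give exactly the unit vectors outside $L$. Those of type (ii) are supported on $L$. The linear map of $\mathbb R^L$ given by $\chi^{\{v\}}\mapsto\chi^{V_v}$ is triangular with unit diagonal when $L$ is ordered by depth. By Lemma 5 it sends $\chi^{\delta(U)}$ to $\chi^{V\setminus U}$. Therefore (1) defines a facet if and only if $w=0$ is the only solution $w\in\mathbb R^L$ of
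$$w(V\setminus U)=0\qquad\text{for all $F$-subtrees }U.\tag{3}$$

*Suppose there is no blocking path.* Extend a solution of (3) by zero to $V$. Then all $F$-subtrees have the same weight. For $v\in L$, the connected set $V\setminus V_v$ has at least $F$ nodes, so it contains an $F$-subtree $U$ through the parent of $v$. Thus $v$ is a leaf of $U+v$. By Lemma 6, $w$ is constant on $L$. Each set $V\setminus U$ in (3) consists of $q\ge1$ nodes of $L$, so the constant is zero.

*Suppose $P$ is a blocking path,* with ends $u$ and $v$. It contains $r$. The nodes outside $P$ form two non-empty sets, $A$ hanging from $u$ and $B$ hanging from $v$, with $|A|+|B|=q$. Let $R$ consist of the nodes other than $r$ on the path from $r$ to $v$. We claim that every $F$-subtree $U$ satisfies
$$|U\cap A|=|R\setminus U| .$$
If $U$ meets $A$, it contains $P\setminus R$. It then misses $B$, since otherwise it would properly contain $P$. The claim follows from $|U|=|P|$. If $U$ misses $A$, then it either meets $B$ or equals $P$. In both cases it contains $R$, and both sides are zero.

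By the claim, $V\setminus U$ always contains exactly $|A|$ nodes of $A\cup R$. So the restriction to $L$ of
$$w=q\,\chi^{A\cup R}-|A|\,\chi^V$$
solves (3). It is not zero, since it equals $|B|$ on $A\subseteq V\setminus P\subseteq L$. □

In [2], an edge is said to have *reduced knapsack weight* if $|V_e^r|>q$.

**Corollary 7** ([2, Theorem 11]). *In the setting of Theorem 3, suppose that all edges of all branch-less paths ending in $r$ have reduced knapsack weight. Then (1) defines a facet of $P_{\mathrm B}$ if and only if $r$ is minimal.*

**Proof.** We must exclude a blocking path $P$ when $r$ is minimal. Define $u,v,A,B$ as above. If $r\in A$, some edge separates $r$ from $P\cup B$, contradicting (2). The case $r\in B$ is symmetric. So $r\in P$, and we may assume $r\ne v$. The path from $r$ to $v$ is branch-less, and its last edge $e$ has $|V_e^r|=|B|+1\le q$. This contradicts the hypothesis. □

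**Remark 8.** Theorem 22 of [2] states the criterion as three alternatives:

(a) $r$ is minimal and every branch-less path has fewer than $F$ nodes;

(b) $r$ is minimal and there is a branch-less path with exactly $F$ nodes that ends in a leaf;

(c) $F=n-1$.

In (b) the path must be understood to be inclusion-maximal among branch-less paths. Otherwise the path on six nodes with $F=4$ would be a counterexample: for a minimal root it has only four tight cuts, while $\dim P_{\mathrm B}=5$.

With this reading the criterion is equivalent to Theorem 3. If $q=1$, every root is minimal by (2), and no path is blocking. This is (c).

Let $q\ge2$. Distinct maximal branch-less paths are edge-disjoint and $2(F-1)>|E|$, so at most one of them, say $Q$, has $F$ or more nodes. Every blocking path lies in $Q$.

- If there is no such $Q$, there is no blocking path. This is (a).
- If $|Q|=F$, there is no blocking path exactly when $Q$ ends in a leaf. This is (b).
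- If $|Q|=F+1<n$, one end of $Q$ is not a leaf, and deleting the other end leaves a blocking path.
- If $|Q|\ge F+2$, any $F$ consecutive inner nodes of $Q$ form a blocking path.

## 4 The cluster weight polytope of a star

**Definition 9** ([2]). For a graph $G=(V,E)$ with real node weights $a\ge0$ and a capacity $a_0$, the *cluster weight polytope* is
$$P_{\mathrm{CW}}=\operatorname{conv}\{(a(S),\chi^{\delta(S)}): S\subseteq V,\ a(S)\le a_0,\ a(V\setminus S)\le a_0\}.$$

Let $G$ be a star with center $r$, and put $N=V-r$. We write points as $(y_0,y)\in\mathbb R\times\mathbb R^N$, where $y_v$ belongs to the edge $rv$. The inequalities of [2] have their coefficient vectors in the following set $\Gamma\subseteq\mathbb R^N$.

- If $a(N)\le a_r$, then $\Gamma$ consists of the single vector $\gamma=(a_v)_{v\in N}$.
- If $a(N)>a_r$, then $\Gamma$ has a vector for every partition $N=V_p\,\dot\cup\,\{\bar v\}\,\dot\cup\,V_n$ with $a(V_p)\le\frac12a(V)<a(V_p)+a_{\bar v}$, namely
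$$\gamma_v=a_v\ \ (v\in V_p),\qquad \gamma_{\bar v}=a(V)-2a(V_p)-a_{\bar v},\qquad \gamma_v=-a_v\ \ (v\in V_n).$$

**Theorem 10** ([2, Theorem 47]). *Let $G$ be a star with $a\ge0$ and $a(V)\le a_0$. Then $P_{\mathrm{CW}}$ is the set of all $(y_0,y)$ with $y\in[0,1]^N$ and*
$$\gamma^Ty\le y_0\le a(V)-\gamma^Ty\qquad\text{for all }\gamma\in\Gamma.\tag{4}$$

**Proof.** For $y\in[0,1]^N$ and $c\in[0,1]$, put $y_r=0$ and
$$\varphi_c(y)=\sum_{v\in V}a_v\,|y_v-c| .$$
The functions $\varphi_0$ and $\varphi_1=a(V)-\varphi_0$ are affine on the cube. Every $y\in\{0,1\}^N$ is a cut, and its two clusters weigh $\varphi_0(y)$ and $\varphi_1(y)$. Hence $P_{\mathrm{CW}}$ is the convex hull of the graphs of $\varphi_0$ and $\varphi_1$ over the cube. In particular it is invariant under the reflection $y_0\mapsto a(V)-y_0$.

*Validity.* Extend $\gamma\in\Gamma$ by $\gamma_r=-\gamma(N)$. This equals $-a(N)$ in the first case and $-a_r$ in the second. The defining conditions of $\Gamma$ give $|\gamma_v|\le a_v$ for all $v\in V$. Since $\gamma(V)=0$,
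$$\gamma^Ty=\sum_{v\in V}\gamma_v(y_v-c)\le\varphi_c(y).\tag{5}$$
Taking $c=0$ and $c=1$ proves the lower bound in (4). The upper bound follows by reflection.

*Completeness.* Let $(y_0,y)$ satisfy (4), with $y$ in the cube. We choose $\gamma$ and $c$ so that (5) holds with equality in every term. If $a(N)\le a_r$, take $c=0$. Otherwise list $N$ by non-increasing $y_v$, and let $\bar v$ be the first node at which the accumulated weight exceeds $\frac12a(V)$. Let $V_p$ and $V_n$ be the nodes before and after $\bar v$, and take $c=y_{\bar v}$.

Next we show that $(\varphi_c(y),y)\in P_{\mathrm{CW}}$. This is clear for $c\in\{0,1\}$. For $0<c<1$, split $y$ at height $c$ into the two points of the cube given by
$$y'_v=\frac{\max\{y_v-c,0\}}{1-c},\qquad y''_v=\frac{\min\{y_v,c\}}{c}.$$
For all $v\in V$ we have $(1-c)y'_v+cy''_v=y_v$ and $(1-c)y'_v+c(1-y''_v)=|y_v-c|$. Therefore
$$(\varphi_c(y),y)=(1-c)\,(\varphi_0(y'),y')+c\,(\varphi_1(y''),y'')\in P_{\mathrm{CW}}.$$

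So $P_{\mathrm{CW}}$ contains $(\gamma^Ty,y)$ and its reflection $(a(V)-\gamma^Ty,y)$. By (4), the point $(y_0,y)$ lies on the segment between them. □

**Remark 11.** If $a\ne0$, the proof also shows that every inequality in (4) defines a facet [2, Propositions 40 and 41]. The polytope projects onto the cube and contains $(0,0)$ and $(a(V),0)$, so it is full-dimensional. The face $y_0=\gamma^Ty$ projects onto a set with non-empty interior. In the first case this set is the whole cube. In the second it contains all $y$ in the cube with $y_v\ge y_{\bar v}$ on $V_p$ and $y_v\le y_{\bar v}$ on $V_n$. The face therefore has dimension $|N|$, and so does its reflection.
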